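# TASK GEOMETRY AND DEPTH: POOLED ATTENTION PREDICTS IN HALF THE LAYERS NEEDED FOR RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much context an attention network needs when each task depends on a fresh hidden subspace of $\mathbb R^d$. The network has $L$ layers, each of which pools $W$ numbers from the context, and its token-wise maps are arbitrary up to a mild smoothness bound. For every even link with an open second-moment channel, the critical context length for predicting one query is $d\,(d^2/W)^{1/(2L)}$. For recovering the subspace, or predicting a batch of $d$ queries, it is $d\,(d^2/W)^{1/L}$. Both thresholds are tight up to logarithmic factors at every fixed depth. The single-query lower bound requires polylogarithmic sensitivity to the query, and no result uses a complexity conjecture. Between the two thresholds, a network localizes and predicts accurately although no smooth readout of its pooled state finds the subspace. The proof shows that one layer multiplies the information held about the geometry by at most about $N/d$, where $N$ is the context length. Backpropagation then turns a depth-$L$ predictor into a depth-$2L$ recovery procedure.

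## 1 INTRODUCTION

When the relevant directions change with every context, a network must find them during its forward pass. Anonymous (2027) shows that an open second-moment response channel is enough: form a $d\times d$ moment matrix, extract its leading eigenspace, and localize attention along it. That route gathers $d^2$ numbers from the context at once. How long must the context be when each layer gathers far fewer? And is predicting at a query cheaper than finding the subspace?

Sharp analyses of in-context single-index learning concern specific shallow architectures (Letey et al., 2026; Gu et al., 2026). Lower bounds on the adaptivity needed to find a planted direction concern linear measurements and recovery (Simchowitz et al., 2018; Kacham & Woodruff, 2023). Neither line covers a deep nonlinear network that rereads its context and outputs only a prediction.

**Background and current contributions.** We take the task model, the response channel and the measurement of geometry in nats from Anonymous (2027). That paper distinguishes recovery from prediction but leaves a formal separation open. We make three contributions.

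**(1) The prediction frontier.** Theorem 1 gives the context length for single-query prediction at every depth and bandwidth. The matching network does not need to know the link.

**(2) A factor of two in depth.** Theorem 2 gives the frontier for recovery and for batch prediction. It is the same curve with $L$ in place of $2L$.

**(3) Growth of geometry information.** Both lower bounds rest on Theorem 3, which limits how fast any interactive procedure can accumulate information about the subspace.

| Critical context length at $W=\widetilde\Theta(d)$ | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| One query | $d^{3/2}$ | $d^{5/4}$ | $d^{7/6}$ |
| Subspace, or $d$ queries | $d^{2}$ | $d^{3/2}$ | $d^{4/3}$ |

## 2 ATTENTION AS A POOLING RULE

**Fresh tasks.** Let $B$ be a Haar orthonormal $d\times r$ frame and $P=BB^\top$. The context consists of $N$ independent examples
$$X_i\sim N(0,I_d),\qquad Y_i=g(B^\top X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2).$$
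The rank $r$, noise level $\sigma>0$ and link $g$ are fixed as $d\to\infty$. We assume, for some $0<s\le1$,
$$g(-z)=g(z),\qquad |g(z)-g(z')|\le C_g(1+|z|+|z'|)^{C_g}|z-z'|^s. \tag{1}$$
All six open tasks of Anonymous (2027) satisfy (1), including $z^2-1$ and $z_1z_2$. Queries are independent standard Gaussian vectors. The risk is $R=\mathbb E(\widehat f-g(B^\top x))^2$, averaged over the queries if there are several. The best constant has risk $\operatorname{Var}g:=\operatorname{Var}g(Z)$, where $Z\sim N(0,I_r)$.

**Definition 1 (Pooled network).** A network of depth $L$ and bandwidth $W$ starts from a state $s_0$. This state contains the queries, independent randomness, and the first $k\le W/d$ examples, called *anchors*. The network computes
$$s_t=\sum_{i>k}\psi_{t,i}(X_i,Y_i;s_0,\dots,s_{t-1})\in\mathbb R^W,\qquad t=1,\dots,L, \tag{2}$$
and outputs $\Psi(s_0,\dots,s_L)$. It is *admissible* if every coordinate of $\psi_{t,i}$ and $\Psi$, together with its partial derivatives of order at most two in the queries and $s_1,\dots,s_L$, is bounded by $2^p$. Here $p=(\log d)^{O(1)}$.

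The maps may depend on $g$ and may take any amount of time to evaluate. Admissibility prevents a real number from carrying unboundedly many usable bits.

The class contains cross-attention from query or latent tokens (Lee et al., 2019; Jaegle et al., 2021), since a softmax head pools a numerator and a denominator. It contains bidirectional linear self-attention, with $W$ the size of the key–value state. It also covers full self-attention with narrow heads.

**Proposition 1 (Softmax self-attention).** *Consider an encoder with a fixed number $L$ of layers, and with polynomial width and length. Suppose its token-wise maps and their first two derivatives are bounded by $2^p$, and its key and query vectors have dimension $d_k\le\log d$ and norm at most $p$. Let $W_0$ be the total value dimension of a layer plus its number of heads. Then the encoder agrees to within $d^{-3}$, in output and query gradient, with an admissible network of depth $L$ and bandwidth $W_0(\log d)^{O(d_k)}$. (Proof: Appendix C.4.)*

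The extra factor is $d^{o(1)}$ when $d_k=o(\log d/\log\log d)$.

**Sensitivity.** For a single query $x$, put $\Lambda=(\mathbb E|\nabla_x\widehat f|^4)^{1/4}$. If $g$ is Lipschitz, both the target and the Bayes predictor have $\Lambda\le\operatorname{Lip}(g)$.

## 3 BACKGROUND: RESPONSE CHANNELS

For a bounded response map $\phi$,
$$\mathsf H=\mathbb E[\phi(Y)(XX^\top-I_d)]=B\Gamma B^\top,\qquad \Gamma=\mathbb E[\phi(Y)(ZZ^\top-I_r)],$$
where $Z=B^\top X$ (Li, 1992). Following Anonymous (2027), the channel is *open* if $\Gamma$ is invertible for some such $\phi$. For $N\ge d$, Bernstein's inequality and a net show that the empirical moment satisfies
$$\|\widehat{\mathsf H}-\mathsf H\|\le C\sqrt{d/N} \tag{3}$$
with probability at least $1-2e^{-d}$. So $N\gg d$ suffices when $W=d^2$.

Evenness is what makes bandwidth matter. If instead $r=1$ and $\mathbb E[\phi(Y)Z]\ne0$, the single pooled number $N^{-1}\sum_i\phi(Y_i)\langle X_i,x\rangle$ estimates a fixed multiple of $B^\top x$ once $N\gg d$.

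## 4 THE DEPTH–BANDWIDTH–CONTEXT FRONTIER

Fix $L$, assume (1), and let $d\log^2d\le W\le d^2$ and $d\le N\le d^3$. Define
$$N_\ell=d\,(d^2/W)^{1/\ell}.$$
All networks below are admissible, with depth $L$ and bandwidth $W$. The statements hold for large $d$.

**Theorem 1 (Single-query frontier).**

*(i) There is a constant $C$ such that every network satisfies*
$$\sqrt R\ \ge\ \sqrt{\operatorname{Var}g}-\Lambda(\log d)^C\,(N/N_{2L})^{L/2}-2/d.$$

*(ii) If the channel is open and $N/N_{2L}\to\infty$, then for every $\epsilon>0$ some network has $R\le\epsilon$ and $\Lambda=O(1)$.*

*(Proof: Appendices C and D.)*

**Theorem 2 (Recovery and batch frontier).**

*(i) There is a constant $C$ such that every network with matrix output $\widehat P$ satisfies*
$$\mathbb E\|\widehat P-P\|_F^2\ \ge\ r-(\log d)^C(N/N_L)^L.$$
*If the last term tends to zero, every network that answers $K\ge d$ queries jointly has $R\ge\operatorname{Var}g-o(1)$, whatever its sensitivity.*

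*(ii) If the channel is open and $N/N_L\to\infty$, some network has $\mathbb E\|\widehat P-P\|_F^2\to0$. For every $\epsilon>0$, some network has $R\le\epsilon$ on a batch of any size.*

*(Proof: Appendices C and D.)*

The loss $r$ is that of the trivial estimate $\widehat P=0$. Both theorems therefore describe a transition from no better than trivial to accurate.

**Corollary 1 (Half the depth).** *Let the channel be open, $W=d^{2-\beta}$ and $N=d^{1+\nu}$, with $\beta,\nu\in(0,1)$ and $\beta/\nu$ not an integer. The least depth that recovers $P$ is $\lceil\beta/\nu\rceil$. The least depth that predicts one query accurately with $\Lambda=d^{o(1)}$ is $\lceil\beta/(2\nu)\rceil$.*

**Why half suffices.** Recovery runs power iteration on a block $V$ of about $W/d$ vectors. Prediction needs only inner products with the query, and
$$V^\top\widehat{\mathsf H}^{2L}x=(\widehat{\mathsf H}^LV)^\top(\widehat{\mathsf H}^Lx).$$
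The network can thus evaluate the $2L$-step iterate at $x$ without forming it. We take $V$ to be the anchor keys. A quadratic-softmax head then localizes the query among the labelled anchors.

**Why half is necessary.** An accurate predictor must vary along the hidden subspace, so its query gradient points partly into that subspace. This gradient is computed by $L$ further pooling steps. A predictor that beat Theorem 1 would therefore find a direction correlated with $P$ faster than depth $2L$ allows.

When $N$ lies polynomially between $N_{2L}$ and $N_L$, the theorems apply together to one network. It predicts accurately and its query gradient correlates with the subspace, yet no admissible probe of $s_0,\dots,s_L$ improves asymptotically on $\widehat P=0$.

## 5 HOW FAST GEOMETRY INFORMATION GROWS

Give each of $m$ players a block of $n=\lfloor c_0d/\log^2d\rfloor$ examples, where $c_0>0$ is a small constant depending on $r$. Everyone sees a signal $\mathcal S$ that is independent of the blocks given $B$. In each round, all players simultaneously broadcast $w$ bits. A message may be any measurable function of the player's block, $\mathcal S$ and all earlier messages. Let $\Pi$ be the transcript.

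**Theorem 3 (Information growth).** *Assume (1), $m\le d^3$, $d\le w\le d^3$ and $1\le\ell\le d$. For large $d$, the transcript of $\ell$ rounds satisfies*
$$I(B;\mathcal S,\Pi)\ \le\ \big(I(B;\mathcal S)+w/d\big)\,(Cm\log^3d)^\ell,$$
*where $C$ depends only on $(r,g,\sigma)$. (Proof: Appendix B.)*

Up to logarithms, one nat about the geometry costs $d$ bits about a block, and each round multiplies what is known by at most $m\approx N/d$.

The discount by $d$ comes from symmetry. Given one block, the posterior of $B$ is so spread out that $d$ posterior draws behave like a basis. Rotating the block rotates all these draws together. A message about the rotation must divide its information among them.

## 6 RELATED WORK

**In-context learning.** Oko et al. (2024) study index tasks whose subspace is shared during pretraining. Letey et al. (2026) show that a reduced linear-attention block uses only the linear Hermite component of the link. Gu et al. (2026) compare two one-layer architectures. Raj & Reddy (2026) compare deep and shallow attention under a common communication budget. Reductions from attention to communication appear in Sanford et al. (2023), and Chen et al. (2024) prove multi-layer decoder lower bounds for function composition. Proposition 1 uses the polynomial approximation of Alman & Song (2023).

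**Adaptivity and communication.** Geometric growth of information was proved for matrix–vector queries by Simchowitz et al. (2018). The closest result is that of Kacham & Woodruff (2023): recovery from $w$ noisy linear measurements per round needs $\Omega(\log(d^2/w)/\log\log d)$ rounds. With polylogarithmic $m$, Theorem 3 gives this order for arbitrary messages about reused regression data. It also identifies the growth rate, which is needed to see a factor of two. Our use of the product structure of transcripts follows distributed estimation (Braverman et al., 2016; Dudeja & Hsu, 2024). Repeated draws consistent with one data matrix appear in memory lower bounds for finding null vectors (Marsden et al., 2022).

**Tools.** The doubling of degree for quadratic forms is classical in Lanczos quadrature (Golub & Meurant, 2010). Proving lower bounds by differentiating a computation is due to Baur & Strassen (1983). Lemma B.1 adds an error term to the Brascamp–Lieb inequality on $SO(d)$ of Barthe et al. (2011), using their heat-flow method. Lemma B.2 uses Gaussian decoupling as in Bauerschmidt & Bodineau (2019).

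## 7 LIMITATIONS

Theorem 1(i) weakens as the sensitivity grows. We do not know whether a discontinuous or highly sensitive single-query predictor can beat $N_{2L}$. The thresholds hide logarithmic factors, and the upper bounds establish accuracy rather than a nonparametric rate.

Full self-attention with wide heads is not covered. This includes the trained model of Anonymous (2027), so we do not claim to explain its failures. Our constructions are explicit, and we do not analyze training.

## 8 CONCLUSION

An open channel makes task geometry identifiable, but depth and bandwidth decide how much context it takes to use it. For even links, pooled attention cannot improve on the exponents of block power iteration. Predicting one query with moderate sensitivity takes half the depth of recovering the subspace, and a large batch of queries removes this saving.

## A NOTATION AND CONVENTIONS

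Throughout, $d$ is large and constants $C,c$ depend only on fixed parameters. We write $\|\cdot\|$ for the operator norm and $M_+$ for the positive part of a symmetric matrix. We use four standard facts.

**(F1) Variational bounds.** For probability measures $\nu,\mu$, we have $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$. Also, $I(A;T\mid A')\le\mathbb E\log[p(T\mid A,A')/q(T\mid A')]$ for every probability kernel $q$.

**(F2) Heat flow on $SO(d)$** (Bakry et al., 2014). For an orthonormal basis $(e_i)$, let $\partial_{ij}f(U)$ be the derivative of $f(Ue^{u(e_ie_j^\top-e_je_i^\top)})$ at $u=0$. The Laplacian $\Delta=\sum_{i<j}\partial_{ij}^2$ is bi-invariant, and the Ricci curvature is $(d-2)/2$. For a density $\rho$ with respect to Haar measure, put
$$\rho_t=e^{t\Delta}\rho,\qquad \operatorname{Ent}\rho=\int\rho\log\rho,\qquad \mathrm{Fi}_{ij}(\rho)=\int\frac{(\partial_{ij}\rho)^2}{\rho},\qquad \mathrm{Fi}=\sum_{i<j}\mathrm{Fi}_{ij}.$$
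Then $\frac d{dt}\operatorname{Ent}\rho_t=-\mathrm{Fi}(\rho_t)$ and $\operatorname{Ent}\rho_t\le e^{-(d-2)t}\operatorname{Ent}\rho$. A 1-Lipschitz function of a Haar frame is subgaussian with variance proxy $C/d$.

**(F3) Li–Yau inequality** (Li & Yau, 1986). For $t>0$, $\Delta\log\rho_t\ge-\binom d2/(2t)$.

**(F4) Low-rank nets** (Candès & Plan, 2011). The $a\times b$ matrices of rank at most $k$ and Frobenius norm one have a $1/4$-net of size at most $36^{(a+b+1)k}$.

## B THE GROWTH OF GEOMETRY INFORMATION

### B.1 An entropy inequality on the rotation group

Fix frames $B_1,\dots,B_d$ and put $\Sigma=\sum_aB_aB_a^\top$. Let $\mathcal K_a$ be the stabilizer of $B_a$. Then $\rho^a(U)=\int_{\mathcal K_a}\rho(U\kappa)\,d\kappa$ is the density of $UB_a$, viewed as a function of $U$.

**Lemma B.1.** *For every density $\rho$, every $\lambda>0$ and every $t_0\in(0,1)$,*
$$\sum_{a=1}^d\operatorname{Ent}\rho_{t_0}^a\le(2\lambda+1)\operatorname{Ent}\rho+\frac d2\log(1/t_0)\operatorname{tr}(\Sigma-\lambda I)_+.$$

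*Proof.* Let $\Xi$ be the skew matrix with entries $\partial_{ij}\log\rho_t$. Set $\mathsf J_t=\int\Xi^\top\Xi\,\rho_t$, so that $\operatorname{tr}\mathsf J_t=2\,\mathrm{Fi}(\rho_t)$.

Choose a basis that begins with the columns of $B_a$. Then $\partial_{ij}\rho_t^a=0$ for $i,j>r$. Conjugation by $\mathcal K_a$ acts orthogonally on the span of the remaining directions. Cauchy–Schwarz in the integral defining $\rho_t^a$ therefore gives
$$\mathrm{Fi}(\rho_t^a)\le\sum_{i\le r,\ j>i}\mathrm{Fi}_{ij}(\rho_t)\le\operatorname{tr}(\mathsf J_tB_aB_a^\top).$$

Next we bound $\|\mathsf J_t\|$. Integrating (F3) against the heat kernel $p_t$ gives $\mathrm{Fi}(p_t)\le\binom d2/(2t)$. The kernel is invariant under conjugation, so $\mathrm{Fi}_{ij}(p_t)\le1/(2t)$ for every pair in every basis. The density $\rho_t$ is a mixture of left translates of $p_t$, and $\mathrm{Fi}_{ij}$ is convex and left invariant. Hence $\mathrm{Fi}_{ij}(\rho_t)\le1/(2t)$. Taking any unit vector as $e_1$ shows that $\|\mathsf J_t\|\le d/(2t)$.

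Since $\Sigma\preceq\lambda I+(\Sigma-\lambda I)_+$,
$$\sum_a\mathrm{Fi}(\rho_t^a)\le2\lambda\,\mathrm{Fi}(\rho_t)+\frac d{2t}\operatorname{tr}(\Sigma-\lambda I)_+.$$
Averaging over $\mathcal K_a$ commutes with heat flow. Integrate over $[t_0,1]$ and use $\sum_a\operatorname{Ent}\rho_1^a\le de^{-(d-2)}\operatorname{Ent}\rho\le\operatorname{Ent}\rho$. ∎

### B.2 An enhanced block

We replace each block by data that reveal every index vector up to sign. This removes the link from the analysis.

Let $\tau=d^{-C_1}$, with $C_1$ a large constant. Given $B$, draw independently:

- a rotation $U_\tau$ with density $p_\tau$;
- a matrix $\Omega$, distributed as the Gram matrix of $r$ independent $N(0,I_d/d)$ vectors;
- a standard Gaussian matrix $X\in\mathbb R^{n\times d}$ with rows $X_i^\top$;
- uniform signs $\zeta\in\{\pm1\}^n$.

Put $\Theta=U_\tau B\Omega^{1/2}$ and $\widetilde Z=\operatorname{diag}(\zeta)X\Theta$. If the spectrum of $\Omega$ lies in $[1/4,4]$, let $Q$ be $\Omega^{-1/2}$ with entries rounded to multiples of $\tau$. Otherwise let $Q=0$. The *enhanced block* is
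$$D=(X,\widetilde Z,Q).$$
Write $\mathbb P_B$ for its law given $B$ and $\overline{\mathbb P}$ for its marginal law. We record four properties.

**(a)** By polar decomposition, $\Theta$ has independent $N(0,1/d)$ entries. Also $\|Q\|\le3$, and the entropy of $Q$ is at most $C\log d$.

**(b)** We have $\mathbb E\|U_\tau-I\|_F^2=2d(1-e^{-(d-1)\tau})\le2d^2\tau$, and $Q=0$ has probability at most $e^{-cd}$. So $\Theta Q$ is bounded and $\mathbb E\|\Theta Q-B\|_F^2\le Cd^2\tau$.

**(c)** The law of $(B,D)$ is invariant under $(B,D)\mapsto(UB,U\cdot D)$, where $U\cdot D=(XU^\top,\widetilde Z,Q)$.

**(d)** If $\overline{\mathbb P}(A)>0$, put $F_A(B)=\mathbb P_B(A)/\overline{\mathbb P}(A)$. Because of the factor $U_\tau$, the function $U\mapsto F_A(UB)$ equals $e^{\tau\Delta}$ applied to a probability density. In particular it is smooth and positive.

### B.3 The posterior of one block is spread out

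Let $\mu$ be the law of $\Theta$ given $(X,\widetilde Z)$.

**Lemma B.2.** *There are $\alpha,\lambda_0\le C\log d$ and an event $\mathcal G$, determined by $(X,\widetilde Z)$ and of probability at least $1-1/d$, on which*
$$\mathbb E_{\mu^{\otimes d}}\exp\Big\{\frac d{16\alpha}\operatorname{tr}\Big(\sum_{a=1}^d\Theta_a\Theta_a^\top-\lambda_0I\Big)_+\Big\}\le2.$$

*Proof.* Let $\mathcal G$ be the event that the singular values of $X$ lie within $2\sqrt n$ of $\sqrt d$ and that $\max_i|\widetilde Z_i|^2\le C\log d$. Gaussian tail bounds give the stated probability, with $C$ depending only on $r$.

Put $G=XX^\top/d$. Given $X$, the columns of $X\Theta$ are independent $N(0,G)$ vectors. The posterior weight of $\zeta$ is therefore proportional to $\exp(\zeta^\top J\zeta/2)$, where
$$J=(\|G^{-1}\|I-G^{-1})\circ(\widetilde Z\widetilde Z^\top)$$
and $\circ$ is the entrywise product. Schur's inequalities give $J\succeq0$ and $\|J\|\le C\sqrt{n/d}\,\log d$. Choose $c_0$ so that $\|J\|\le1/2$.

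For $\xi\sim N(0,I_n)$, the Laplace transform of $\zeta$ is proportional to
$$\mathcal Z(h)=\mathbb E_\xi\prod_i\cosh\big(h_i+(J^{1/2}\xi)_i\big).$$
The function $\sum_i\log\cosh(h_i+(J^{1/2}\xi)_i)-|h|^2-|\xi|^2/2$ is jointly concave, because $(\log\cosh)''\le1$ and $|h+J^{1/2}\xi|^2\le2|h|^2+|\xi|^2$. By Prékopa's theorem, $\mathcal Z(h)e^{-|h|^2}$ is log-concave. It is also even, so it is largest at zero. Thus
$$\mathbb E[e^{\langle h,\zeta\rangle}\mid X,\widetilde Z]\le e^{|h|^2}.$$

Under $\mu$, $\Theta=X^+\operatorname{diag}(\zeta)\widetilde Z+\Theta_\perp$. Here $X^+$ is the pseudoinverse, and $\Theta_\perp$ is an independent centred Gaussian matrix with covariance at most $I/d$. Since $\|X^+\|^2\le2/d$ and $|\widetilde Z_i|^2\le C\log d$,
$$\mathbb E_\mu e^{\langle T,\Theta\rangle}\le e^{\alpha\|T\|_F^2/(2d)}\quad\text{for all }T,\qquad\alpha=C\log d.$$
The concatenation $M=[\Theta_1,\dots,\Theta_d]$ satisfies the same bound. Hence $\mathbb E\exp\{d\langle T,M\rangle^2/(4\alpha)\}\le\sqrt2$ whenever $\|T\|_F=1$.

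Let $u_k$ be the sum of the $k$ largest eigenvalues of $MM^\top$. Then $\sqrt{u_k}$ is the supremum of $\langle T,M\rangle$ over unit matrices $T$ of rank at most $k$. A difference of two such matrices splits into two orthogonal parts of rank at most $k$. So the supremum is at most twice the maximum over the net in (F4), and
$$\mathbb Ee^{du_k/(16\alpha)}\le\sqrt2\cdot36^{(r+2)dk}.$$
For $\lambda_0=C\alpha$, this gives $\mathbb Ee^{d(u_k-k\lambda_0)/(16\alpha)}\le2^{-k}$. Finally, $\operatorname{tr}(MM^\top-\lambda_0I)_+=\max_{k\ge0}(u_k-k\lambda_0)$. Sum over $k\ge0$. ∎

### B.4 The one-block inequality

**Proposition B.3.** *Let $T$ be a random variable that is independent of $\Theta$ given $(B,D)$. Let $A$ be a set of enhanced blocks, determined measurably by $T$, with $\overline{\mathbb P}(A)>0$. Then*
$$\mathbb E\log F_A(B)\le C\log^2d\,\Big(\frac{I(D;T)}d+I(B;T\mid D)+\log d\Big).$$

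*Proof.* Write $\iota=I(B;T\mid D)$, and assume the right side is finite. Given $(D,T)$, draw $d$ independent copies $(B_a,\Theta_a)$ from the conditional law of $(B,\Theta)$. Each $(B_a,\Theta_a,D,T)$ has the law of $(B,\Theta,D,T)$. Put $\Sigma=\sum_aB_aB_a^\top$ and $\lambda=18\lambda_0$.

*Step 1: the copies behave like a basis.* By (a), the conditional law of $\Theta$ given $(D,T)$ has mean divergence from $\mu$ equal to
$$I(\Theta;Q,T\mid X,\widetilde Z)\le C\log d+\iota.$$
Apply (F1) to the $d$ copies, using Lemma B.2. This gives
$$\mathbb E\Big[1_{\mathcal G}\operatorname{tr}\Big(\sum_a\Theta_a\Theta_a^\top-\lambda_0I\Big)_+\Big]\le C\log d\,(\iota+\log d).$$
With $E_a=B_a-\Theta_aQ$, we have $\Sigma\preceq18\sum_a\Theta_a\Theta_a^\top+2\sum_aE_aE_a^\top$. By (b), the last term has mean trace at most one. Outside $\mathcal G$ we use $\operatorname{tr}\Sigma=rd$. Therefore
$$\mathbb E\operatorname{tr}(\Sigma-\lambda I)_+\le C\log d\,(\iota+\log d). \tag{B.1}$$

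*Step 2: little is known about their common rotation.* Draw an independent Haar rotation $U$. Set $D^0=U^{-1}\cdot D$ and $B_a^0=U^{-1}B_a$. Let $\rho$ be the density of $U$ given $(D^0,B_1^0,\dots,B_d^0,T)$.

Compare this with a reference law that keeps the marginals of $D$ and $T$, makes $T$ independent of everything else, and draws the $B_a$ independently given $D$ alone. The divergence from the reference is $I(D;T)+d\iota$. Under the reference, (c) makes $U$ Haar and independent of $(D^0,B_1^0,\dots,B_d^0,T)$. The chain rule gives
$$\mathbb E\operatorname{Ent}\rho\le I(D;T)+d\iota. \tag{B.2}$$

*Step 3: divide that information among the copies.* Condition as in Step 2. Put $f_a(U)=F_A(UB_a^0)$ and $t_0=\tau/d^2$. By (d) and (F3), $e^{t_0\Delta}\log f_a\ge\log f_a-1$. Also, $f_a$ integrates to one and depends only on $UB_a^0$. Self-adjointness of the heat flow and (F1) yield
$$\int\rho\log f_a\le1+\int\rho_{t_0}\log f_a\le1+\operatorname{Ent}\rho_{t_0}^a.$$
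The expectation of the left side is $\mathbb E\log F_A(B)$. Sum over $a$ and apply Lemma B.1 to the frames $B_a^0$, whose sum of projectors has the spectrum of $\Sigma$. Substitute (B.1) and (B.2), and divide by $d$. ∎

### B.5 Proof of Theorem 3

*Passing to enhanced blocks.* Give the players enhanced blocks $D_1,\dots,D_m$, independent given $B$. With fresh noise $\varepsilon_i$, a player can form
$$Y_i'=g(Q^\top\widetilde Z_i)+\varepsilon_i=g((\Theta Q)^\top X_i)+\varepsilon_i.$$
The equality is our only use of evenness.

Couple each $Y_i'$ maximally with the true label. By (1) and (b), some pair differs with probability at most $Cmn(d^2\tau)^{s/2}$, which is at most $d^{-10}$ for large $C_1$. Let $\Pi'$ be the transcript obtained from the new labels. It has at most $d^7$ bits, so Fano's inequality gives
$$I(B;\mathcal S,\Pi)\le I(B;\mathcal S,\Pi')+H(\Pi\mid\Pi')\le I(B;\mathcal S,\Pi')+1.$$
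Append the fresh noise to $\mathcal S$. This leaves $\mathcal I_0:=I(B;\mathcal S)$ unchanged, and every message becomes a function of $\mathcal S$, one enhanced block and earlier messages.

*The recursion.* Let $A_j^t$ be the set of blocks that would have produced player $j$'s observed messages in rounds $1,\dots,t$, given $\mathcal S$ and the observed history. For each $\mathcal S$ there are finitely many such sets, and $\mathbb P_B\ll\overline{\mathbb P}$. So $\overline{\mathbb P}(A_j^t)>0$ almost surely. Define
$$\mathcal I_t=\mathcal I_0+\sum_{j=1}^m\big(\mathbb E\log F_{A_j^t}(B)\big)_+.$$

Fix $j$ and $t$. Let $\pi$ consist of all messages before round $t$ and player $j$'s message in round $t$. Given $(B,D_j,\mathcal S)$, its probability is
$$1\{D_j\in A_j^t\}\prod_{i\ne j}\mathbb P_B(A_i^{t-1}).$$
Replacing $\mathbb P_B$ by $\overline{\mathbb P}$ gives a probability kernel: run the protocol with the other blocks drawn independently from $\overline{\mathbb P}$. Replacing the indicator by $2^{-tw}$ as well gives another: let player $j$ send uniform bits. With $T=(\mathcal S,\pi)$, these two kernels in (F1) give
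$$I(B;T\mid D_j)\le\mathcal I_{t-1},\qquad I(D_j;T)\le I(B,D_j;T)\le\mathcal I_{t-1}+tw.$$

Apply Proposition B.3 to $A_j^t$ and sum over $j$. Since $w\ge d$ and $\mathcal I_{t-1}\ge\mathcal I_0$,
$$\mathcal I_t\le b\,(\mathcal I_{t-1}+tw/d),\qquad b=Cm\log^3d\ge4.$$
Hence $\mathcal I_\ell\le b^\ell(\mathcal I_0+2w/d)$. Finally, given $(B,\mathcal S)$, the full transcript has probability $\prod_j\mathbb P_B(A_j^\ell)$. Using the kernel $\prod_j\overline{\mathbb P}(A_j^\ell)$ in (F1) gives $I(B;\mathcal S,\Pi')\le\mathcal I_\ell$. ∎

## C LOWER BOUNDS FOR NETWORKS

### C.1 Forward and backward passes as protocols

Split the non-anchor examples among $m\le CN\log^2d/d$ players, padding the last block with unused examples. Take $\mathcal S=s_0$. Only the anchor labels carry information about $B$, so (F1) gives
$$I(B;\mathcal S)\le k\,\mathbb Eg(Z)^2/(2\sigma^2)\le CW/d.$$

**Lemma C.1.** *With $w=W(\log d)^{O(1)}$, an $L$-round protocol computes every output coordinate to within $d^{-3}$. For a single query, a $2L$-round protocol computes $\nabla_x\widehat f$ to within $1/d$ in Euclidean norm.*

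*Proof.* In round $t\le L$, each player broadcasts a rounded version of its part of the sum (2).

For the gradient, set $\bar s_L=\nabla_{s_L}\Psi$, which needs no communication. For $t=L-1,\dots,0$, the chain rule gives
$$\bar s_t=\nabla_{s_t}\Psi+\sum_{i>k}\ \sum_{u>t}(\partial_{s_t}\psi_{u,i})^\top\bar s_u.$$
At $t=0$ we differentiate only in the query, so $\bar s_0=\nabla_x\widehat f$. Each of these $L$ steps pools at most $W$ numbers and takes one round.

Let $M=2^{p+2}NLW$. By admissibility and induction over the steps, all quantities are at most $M^{O(L)}$. For the same reason, rounding messages to precision $\eta$ changes every result by at most $M^{O(L)}\eta$. The second-derivative bound controls the errors in the Jacobians. So $O(L\log M)$ bits per number suffice. ∎

By Theorem 3, the information after $\ell\in\{L,2L\}$ rounds is at most
$$\mathcal I^{(\ell)}:=d\,(\log d)^C(N/N_\ell)^\ell\ \ge1. \tag{C.1}$$
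The same bound holds with the queries fixed at any values.

For a fixed unit vector $v$, $|Pv|^2$ is a $\mathrm{Beta}(r/2,(d-r)/2)$ variable. Multiplying it by an independent $\chi_d^2$ gives a $\chi_r^2$. Jensen's inequality then gives $\mathbb Ee^{d|Pv|^2/4}\le2^{r/2}$. By (F1), every unit vector $v$ computed from $(\mathcal S,\Pi)$ satisfies
$$\mathbb E|Pv|^2\le4(\mathcal I^{(\ell)}+r)/d. \tag{C.2}$$

### C.2 Proof of Theorem 1(i)

Let $Z_0=B^\top x$. Let $\bar f$ be the average of $\widehat f$ over $Z_0$, with $B$, the context, the network's randomness and $(I-P)x$ held fixed. Then $\bar f$ is independent of $Z_0$, so $\|\bar f-g(Z_0)\|_{L^2}\ge\sqrt{\operatorname{Var}g}$. The Gaussian Poincaré inequality in $Z_0$ gives $\|\widehat f-\bar f\|_{L^2}\le\|P\nabla_x\widehat f\|_{L^2}$. Hence
$$\sqrt R\ge\sqrt{\operatorname{Var}g}-\|P\nabla_x\widehat f\|_{L^2}.$$

Let $v$ be the direction of the approximate gradient from Lemma C.1, or any fixed unit vector if that gradient vanishes. Then $|P\nabla_x\widehat f|\le|\nabla_x\widehat f|\,|Pv|+2/d$. Since $|Pv|\le1$, Cauchy–Schwarz gives
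$$\|P\nabla_x\widehat f\|_{L^2}\le\Lambda\,(\mathbb E|Pv|^2)^{1/4}+2/d.$$
Apply (C.1) and (C.2) with $\ell=2L$. ∎

### C.3 Proof of Theorem 2(i)

The rounding errors in Lemma C.1 are negligible, so we consider outputs computed from $(\mathcal S,\Pi)$.

*Recovery.* The best estimate is $\bar P=\mathbb E[P\mid\mathcal S,\Pi]$. Its loss is $r-\mathbb E\|\bar P\|_F^2\ge r-r\,\mathbb E\|\bar P\|$. If $v$ is a top eigenvector of $\bar P$, then $\mathbb E\|\bar P\|=\mathbb E|Pv|^2$. Apply (C.2).

*Batches.* Fix $\eta>0$. Choose a bounded Lipschitz $\bar g$ with Gaussian mean zero and $\|g-\mathbb Eg-\bar g\|_{L^2}\le\eta$. Let $V=[x_1,\dots,x_K]$, and let $a\in\mathbb R^K$ be the vector of predictions minus $\mathbb Eg$.

For fixed $(a,V)$, the function $\Phi(B)=\sum_la_l\bar g(B^\top x_l)$ has Lipschitz constant at most $C_\eta|a|\|V\|$. Its Haar mean is $\sum_la_l\mu_l$, where $\mu_l=\mathbb E_B\,\bar g(B^\top x_l)$. Each $\mu_l$ has mean zero and is a $C_\eta d^{-1/2}$-Lipschitz function of $|x_l|$. So $\mathbb E\mu_l^2\le C_\eta/d$.

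By (F1) and (F2), the posterior mean of $\Phi$ exceeds its Haar mean by at most $C_\eta|a|\|V\|\sqrt{\mathrm{KL}/d}$, where KL is the divergence of the posterior from Haar measure. We have $\mathbb E[\mathrm{KL}\mid V]\le\mathcal I^{(L)}$ and $\mathbb E\|V\|^2\le CK$. With $\bar a^2=\mathbb E|a|^2/K$, Cauchy–Schwarz gives
$$\frac1K\,\mathbb E\sum_la_l\big(g(B^\top x_l)-\mathbb Eg\big)\le\bar a\Big(\eta+C_\eta\sqrt{\mathcal I^{(L)}/d}\Big)=\bar a\,(\eta+o(1)).$$
Thus
$$R\ge\operatorname{Var}g+\bar a^2-2\bar a(\eta+o(1))\ge\operatorname{Var}g-(\eta+o(1))^2.$$
Let $\eta\to0$. ∎

### C.4 Proof of Proposition 1

Replace the exponential in every head by its Taylor polynomial of degree $q$. The logits have absolute value at most $p^2$. For $q\ge Cp^2$, the value and first derivative therefore change by at most $2^{-q}$.

Every softmax denominator is at least $e^{-p^2}$, and the original layers have first and second derivatives bounded by $2^{(\log d)^{O(1)}}$. So a polylogarithmic $q$ changes the output and its query gradient by at most $d^{-3}$.

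The polynomial uses at most $(q+1)^{d_k}$ monomials of the key. Every token can compute its attention output from the pooled sums of these monomials times $(\text{value},1)$. Contributions of query tokens are functions of the shared state. Smoothly saturating the sums and denominators outside their attained ranges makes the network admissible. ∎

## D MATCHING CONSTRUCTIONS

### D.1 The pooled iterates

Take $k=\lfloor W/d\rfloor-1$, and form $\widehat{\mathsf H}$ from the non-anchor examples. Let $V\in\mathbb R^{d\times k}$ be standard Gaussian and independent of $(B,\widehat{\mathsf H})$. Multiplying a shared matrix by $\widehat{\mathsf H}$ is one pooling step. So $L$ layers compute
$$S=\widehat{\mathsf H}^LV\qquad\text{and, for one query,}\qquad y=\widehat{\mathsf H}^Lx.$$

Put $\delta=C\sqrt{d/N}$, which tends to zero. By (3) and the Weyl and Davis–Kahan inequalities,
$$\widehat{\mathsf H}=\widehat B\widehat\Gamma\widehat B^\top+E,\qquad E\widehat B=0,\qquad\|E\|+\|\widehat B-B\|+\|\widehat\Gamma-\Gamma\|\le\delta,$$
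for a frame $\widehat B$ independent of $V$. Put $O=V^\top\widehat B/\sqrt k$. With probability $1-d^{-\omega(1)}$,
$$\|V\|\le3\sqrt d,\qquad\|O^\top O-I_r\|\le\log^{-1/4}d,\qquad\|V^\top E^{2L}V-\operatorname{tr}(E^{2L})I_k\|\le C\sqrt{kd}\,\delta^{2L}. \tag{D.1}$$
The first two are Gaussian singular-value bounds. The third is the Hanson–Wright inequality over a net of the unit sphere of $\mathbb R^k$. The probability bound uses $k\ge\log^2d-2$.

Call the intersection of these events *good*, after also requiring that all keys and the query under consideration have norm below $2\sqrt d$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$ that equals one near the spectrum of $\Gamma^{2L}$. Put $\chi_1(u)=\chi(u)/u$, extended by zero.

### D.2 The localizing head

Suppose we have embeddings $e_a$ of the anchors and $e_0$ of the query such that
$$\frac1k\sum_{a\le k}\Big|\,|e_a-e_0|-|B^\top(X_a-x)|\,\Big|\to0\quad\text{in probability}. \tag{D.2}$$
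For fixed $h,\eta,M>0$, let $Y^{[M]}$ denote $Y$ clipped to $[-M,M]$, and output
$$\widehat f=\frac{k^{-1}\sum_ae^{-|e_a-e_0|^2/(2h^2)}\,Y_a^{[M]}}{\eta+k^{-1}\sum_ae^{-|e_a-e_0|^2/(2h^2)}}. \tag{D.3}$$
This is bounded by $M$ and is $O(1)$-Lipschitz in $e_0$.

By (D.2) and the law of large numbers, $\widehat f-f_{h,\eta,M}(B^\top x)\to0$ in $L^2$, where
$$f_{h,\eta,M}(z)=\frac{\mathbb E[e^{-|Z-z|^2/(2h^2)}Y^{[M]}]}{\eta+\mathbb Ee^{-|Z-z|^2/(2h^2)}}.$$
Send $\eta\to0$, then $h\to0$, then $M\to\infty$. Continuity of $g$ and dominated convergence give $f_{h,\eta,M}\to g$ in Gaussian $L^2$. Hence some fixed choice achieves $R\le\epsilon$ for all large $d$.

### D.3 Proof of Theorem 1(ii)

Let the columns of $V$ be the anchor keys. The assumption $N/N_{2L}\to\infty$ says that $\sqrt{d/k}\,\delta^{2L}\to0$.

Set $G=S^\top S/k$ and $G_0=G-(\operatorname{tr}G/k)I_k$. Then
$$G=O\widehat\Gamma^{2L}O^\top+V^\top E^{2L}V/k.$$
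On the good event, (D.1) shows that the second term is within $o(1)$ of a multiple of the identity. The first term has bounded trace. So $G_0=O\widehat\Gamma^{2L}O^\top+o(1)$ in operator norm. It follows that $\chi(G_0)$ and $\chi_1(G_0)$ have rank $r$, and
$$\chi(G_0)=OO^\top+o(1),\qquad\chi_1(G_0)=O\widehat\Gamma^{-2L}O^\top+o(1).$$

Let $e_a$ be the $a$-th column of $\sqrt k\,\chi(G_0)$, and let $e_0=\chi_1(G_0)S^\top y/\sqrt k$. Then $e_0=Tx$, where $T$ does not depend on $x$ and
$$T=\chi_1(G_0)\big(O\widehat\Gamma^{2L}\widehat B^\top+V^\top E^{2L}/\sqrt k\big)=OB^\top+o(1).$$
The errors in the last two displays have rank at most $2r$, so they also vanish in Frobenius norm. Consequently, in probability,
$$|e_0-OB^\top x|\to0,\qquad\frac1k\sum_a|e_a-O\widehat B^\top X_a|^2\to0.$$
Given $(B,\widehat B)$, the mean of $|(\widehat B-B)^\top X_a|^2$ is $\|\widehat B-B\|_F^2=o(1)$. Since $O^\top O\to I_r$, (D.2) follows, and (D.3) has the required risk.

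It remains to check admissibility and sensitivity. Discard keys of norm above $2\sqrt d$. Pass each input coordinate of the pooling maps and readout, other than labels, through a smooth saturation that is the identity on $[-d,d]$. Nothing changes on the good event. The matrix functions $\chi$ and $\chi_1$ have bounded derivatives, by their Fourier representations. All maps and their first two derivatives are now bounded by $d^{O(1)}$, so the network is admissible.

On the good event, $|\nabla_x\widehat f|\le C\|T\|\le C$. Elsewhere the gradient is at most $d^{O(1)}$, and this has probability $d^{-\omega(1)}$. Thus $\Lambda=O(1)$. ∎

### D.4 Proof of Theorem 2(ii)

Now draw $V$ from the network's own randomness. The assumption $N/N_L\to\infty$ gives $\sqrt{d/k}\,\delta^L\to0$. On the good event,
$$S/\sqrt k=\widehat B\widehat\Gamma^LO^\top+o(1),\qquad SS^\top/k=B\Gamma^{2L}B^\top+o(1).$$
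So $\widehat P=\chi(SS^\top/k)$ is a rank-$r$ projector with $\|\widehat P-P\|_F=o(1)$. Outside the good event $\|\widehat P\|_F^2\le d$, and therefore $\mathbb E\|\widehat P-P\|_F^2\to0$.

For each query $x$, use (D.3) with $e_a=\widehat PX_a$ and $e_0=\widehat Px$. The anchor keys and queries are independent of $(\widehat P,P)$, so (D.2) holds. The saturations of Appendix D.3 make this network admissible as well. ∎
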